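# Nonlinear Filtering from a Single Pixel: High-Flux Consistency up to Symmetry for SPDEs with Isotropic Noise and Saturating Analytic Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the filter of a stochastic reaction-diffusion equation observed through photon counts, when the pixels are fixed and the photon flux tends to infinity. The noise is additive and nondegenerate, with a positive, Hölder continuous covariance that decreases strictly with distance, such as a Matérn kernel. The observation window is a box. The emission intensity is a bounded analytic function of the field with positive derivative. We prove that the filter concentrates on the true state in the supremum norm, up to those symmetries of the box that preserve every pixel. Thus the arrival times of the photons, without their positions, asymptotically determine the whole field in the window up to finitely many isometries. A grid with two pixels per side determines it uniquely. The result can fail for smooth intensities that are affine on an interval. If the total drift is continuous, no estimator based on fixed pixels converges at a polynomial rate.

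## 1 Introduction

Concentrations inside a cell are often modelled by stochastic partial differential equations (SPDEs) of the form

$$dX_t=(\Delta X_t+F_t)\,dt+dW_t, \tag{1}$$

where the reaction term $F_t$ may depend on $X_t$ and on hidden species, and $W$ is a spatially correlated Wiener process. A fluorescence microscope sees $X$ only through the photons emitted in a window $K$. If $K$ is divided into pixels $K_1,\dots,K_M$, the counts satisfy

$$dY^n_i(t)=n\int_{K_i}g(X_t(x))\,dx\,dt+dN^n_i(t), \tag{2}$$

where $n$ is the photon flux, $g$ is the response of the marker, and $N^n_i$ is a jump martingale.

Szalankiewicz, Martinez-Torres and Stannat [15] developed the filtering theory of such models, building on [2, 14]. They showed that, as the pixels shrink at fixed flux, the filter converges in total variation to the filter based on exact photon positions. Their simulations remain accurate on fairly coarse grids. This suggests the opposite limit: *what can be learned about the inside of a pixel if the pixel is kept and the flux grows?*

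In that limit the data reduce to $M$ scalar functions of time, while the signal is driven by infinitely many Brownian motions. Nevertheless, in a broad class of models only a symmetry is lost. Suppose that $K$ is a box, that the noise has a nondegenerate, positive, Hölder covariance decreasing strictly with distance, and that $g$ is bounded and analytic with $g'>0$. Theorem 4.3 states that the filter concentrates on $X_t|_K$, up to the symmetries of $K$ that preserve each pixel. This holds in every dimension, for every reaction term with bounded paths, and already for $M=1$. Theorem 4.6 shows that, if the total drift is continuous, the convergence is slower than every power of $n$.

Whether a filter becomes exact as the observation noise vanishes is the *maximal accuracy problem*. Kwakernaak and Sivan [9] treated finite-dimensional linear Gaussian models, where maximal accuracy requires at least as many observation channels as noise sources. For stationary Markov signals in white noise, van Handel [17] proved that it is equivalent to the state being measurable with respect to the noiseless observations, and made this explicit for finite state spaces. Our work lies in establishing such measurability for an SPDE. Delay embedding theorems [12, 13, 16] also reconstruct a state from a scalar output, but they concern deterministic dynamics on finite-dimensional sets.

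We start from the known fact that the quadratic variation of an output carries information about the state [4, 7, 8]. Yor [18] and Auerhan and Lépingle [1] iterated this observation to identify the filtrations of quadratic Brownian martingales. In microscopy, fluctuations of blinking emitters are used to sharpen images [6]. The difficulty here is to show that iterated quadratic variations separate the points of a function space. To our knowledge, recovery of an SPDE with nondegenerate infinite-dimensional noise from one scalar observation has not been shown before.

Section 2 describes the model. Section 3 develops three tools: iterated brackets, their continuation along straight lines, and a lemma excluding exceptional states. Section 4 proves consistency and the lower bound, and Section 5 lists open questions. The Appendix verifies our signal assumption for (1).

## 2 Mathematical setting

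### 2.1 The signal process

Let $K\subset\mathbb R^d$ be a closed box with nonempty interior, and let $dx$ be Lebesgue measure normalized to have mass one on $K$. Let $E=C(K)$, with the supremum norm $\|\cdot\|$. We work on a probability space with a filtration $(\mathcal F_t)_{t\le T}$ satisfying the usual conditions.

**Assumption 1.**

(a) The kernel $q$ has the form $q(x,y)=\kappa(|x-y|)$, where $\kappa$ is positive, strictly decreasing and $\alpha$-Hölder for some $\alpha\in(0,1]$. Moreover, $\iint q\,d\mu\,d\mu>0$ for every nonzero finite signed measure $\mu$ on $K$.

(b) The signal is a continuous adapted $E$-valued process $X=R+W$. Here $W$ is an $(\mathcal F_t)$-Wiener process in $E$ with $\mathbb E[W_s(x)W_t(y)]=(s\wedge t)q(x,y)$. For some $\beta\in(\frac12,1)$, the paths of $R$ are almost surely $\beta$-Hölder in $E$ on compact subsets of $(0,T]$. ⋄

We write $q_x=q(x,\cdot)$, $Q\mu=\int q_y\,\mu(dy)$ and $Qf=Q(f\,dx)$. By the Arzelà–Ascoli theorem, $Q$ is compact on $E$.

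**Example 2.1 (Reaction-diffusion equations).** Matérn and Gaussian kernels satisfy (a); nondegeneracy follows from their positive spectral densities. With such noise, let $X$ be a mild solution of (1) on a box $\mathcal D\supseteq K$, with Neumann boundary conditions and $X_0\in C(\mathcal D)$. Suppose that $F$ is progressively measurable and almost surely bounded on $[0,T]\times\mathcal D$. Then $X|_K$ satisfies (b); see the Appendix. This includes the activator of a continuous solution of the FitzHugh–Nagumo system in [15], driven by such noise. ⋄

### 2.2 The observation process

**Assumption 2.** The function $g:\mathbb R\to(0,\infty)$ is bounded and real analytic, and $g'>0$. ⋄

An example is a logistic response with background, $g(r)=c_0+c_1/(1+e^{-r})$ with $c_0,c_1>0$.

Fix a Borel partition $K_1,\dots,K_M$ of $K$ into sets of positive measure, and put

$$\Lambda_i(u)=\int_{K_i}g(u(x))\,dx,\qquad \Lambda=\Lambda_1+\dots+\Lambda_M.$$

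Given $X$, the $Y^n_i$ are independent Poisson processes with intensities $n\Lambda_i(X_s)$. The filter $\eta^n_t$ is the conditional law of $X_t$ given these processes on $[0,t]$. For $M=1$, the observation is the ground process of the marked point process in [15]. Let $\mathcal G_t$ be the completed $\sigma$-field generated by $\Lambda_i(X_s)$, $s\le t$, $i\le M$.

Let $G_0$ be the finite group of isometries of $K$. Let $G$ be the subgroup of those $\gamma$ with $\gamma K_i=K_i$, up to null sets, for all $i$. We measure errors by

$$d_G(u,v)=\min_{\gamma\in G}\|u\circ\gamma-v\|.$$

For a rectangular grid with at least two pixels per side, $G$ is trivial, because each of its elements fixes every vertex of $K$.

## 3 The information in the pixel intensities

Assumptions 1 and 2 are in force from now on, except in Proposition 4.5.

### 3.1 Visible functionals

Let $\mathcal P$ be the space of finite sums of functionals

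$$u\mapsto\int_{K^r}H\big(u(x_1),\dots,u(x_r)\big)\,\nu(dx_1,\dots,dx_r),$$

with $H$ real analytic on $\mathbb R^r$ and $\nu$ a finite signed measure. Each $\psi\in\mathcal P$ is smooth on $E$ and analytic along lines, and its derivatives are bounded on bounded sets. The differential $D\psi(u)$ is a signed measure. Define

$$\nabla\psi(u)=Q\,D\psi(u)\in E,\qquad \Gamma(\varphi,\psi)(u)=D\psi(u)[\nabla\varphi(u)].$$

The bracket $\Gamma$ is symmetric, and $\mathcal P$ is closed under brackets and products. For example,

$$\Gamma(\Lambda,\Lambda)(u)=\iint g'(u(x))\,q(x,y)\,g'(u(y))\,dx\,dy.$$

For $\mathcal S\subset\mathcal P$, let $\mathcal A(\mathcal S)$ be the smallest vector space that contains $\mathcal S$ and is closed under $\Gamma$. Two fields *agree on* $\mathcal A(\mathcal S)$ if every element of this space takes the same value at both. We call $\psi\in\mathcal P$ *visible* if $\psi(X_t)$ is $\mathcal G_t$-measurable for every $t\in(0,T]$. Visibility is preserved by linear combinations and by pointwise limits within $\mathcal P$.

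**Lemma 3.1.** *If $\varphi$ and $\psi$ are visible, so is $\Gamma(\varphi,\psi)$.*

*Proof.* Divide $[s,t]\subset(0,T]$ into intervals $[t_j,t_{j+1}]$ of length $h$. Since $W$ is $\beta/2$-Hölder, Taylor's formula gives

$$\varphi(X_{t_{j+1}})-\varphi(X_{t_j})=D\varphi(X_{t_j})[\Delta_jW]+O(h^\beta),$$

uniformly in $j$, with a random constant. The same holds for $\psi$. The squared remainders sum to $O(h^{2\beta-1})\to0$. The variables

$$D\varphi(X_{t_j})[\Delta_jW]\,D\psi(X_{t_j})[\Delta_jW]-h\,\Gamma(\varphi,\psi)(X_{t_j})$$

are martingale differences after stopping when $\|X\|$ exceeds a fixed level, and their sum then has variance $O(h)$. Hence the realized covariation of $\varphi(X)$ and $\psi(X)$ converges in probability to $\int_s^t\Gamma(\varphi,\psi)(X_r)\,dr$. This integral is therefore $\mathcal G_t$-measurable. Divide by $t-s$ and let $s\uparrow t$. ∎

**Lemma 3.2.** *Let $\mathcal S$ be a countable set of visible functionals, let $t>0$, and let $\mathcal U\subset E$ be Borel with $X_t\in\mathcal U$ almost surely. Let $H$ be a Borel map from $E$ to a Polish space. If $H(u)=H(u')$ whenever $u,u'\in\mathcal U$ agree on $\mathcal A(\mathcal S)$, then $H(X_t)$ is $\mathcal G_t$-measurable.*

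*Proof.* By Lemma 3.1, $\mathcal A(\mathcal S)$ is spanned by countably many visible functionals. The conditional law of $X_t$ given $\mathcal G_t$ is thus almost surely carried by the fields in $\mathcal U$ that agree with $X_t$ on $\mathcal A(\mathcal S)$. Its image under $H$ is $\delta_{H(X_t)}$. ∎

### 3.2 Continuation along lines

The brackets at $u$ determine the values of visible functionals at certain fields far from $u$. The idea behind the next lemma is the link between symmetric products and geodesics in geometric control [3, 10].

**Lemma 3.3.** *Let $\mathcal A=\mathcal A(\mathcal S)$ and $\varphi,\psi\in\mathcal A$. For every $k\ge0$, the functional*

$$u\mapsto D^k\psi(u)[\nabla\varphi(u),\dots,\nabla\varphi(u)]$$

*belongs to $\mathcal A$. Consequently, if $u$ and $u'$ agree on $\mathcal A$, then*

$$\psi\big(u+\nabla\varphi(u)\big)=\psi\big(u'+\nabla\varphi(u')\big). \tag{3}$$

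*Proof.* Let $k\ge1$. We solve a Hamilton–Jacobi equation to order $k$. Put

$$\varphi_0=\varphi,\qquad \varphi_{j+1}=-\frac1{2(j+1)}\sum_{i=0}^j\Gamma(\varphi_i,\varphi_{j-i}),\qquad V_s=\sum_{j=0}^ks^j\varphi_j.$$

Then $\partial_sV_s+\frac12\Gamma(V_s,V_s)$ is a polynomial in $s$ with coefficients in $\mathcal A$, and it is divisible by $s^k$.

Fix $u$, and set $v=\nabla\varphi(u)$, $u_s=u+sv$ and $r(s)=\nabla V_s(u_s)-v$. Let $H_s$ be the derivative of the map $\nabla V_s:E\to E$ at $u_s$. By symmetry of $D^2V_s$, we have $\frac12\nabla\Gamma(V_s,V_s)=H_s\nabla V_s$ at $u_s$. Therefore

$$r'(s)=\nabla(\partial_sV_s)(u_s)+H_sv=-H_sr(s)+O(s^k),\qquad r(0)=0.$$

Gronwall's inequality gives $r(s)=O(s^{k+1})$.

The operator $\mathcal L=\partial_s+\Gamma(V_s,\cdot)$ acts on polynomials in $s$ with coefficients in $\mathcal A$. For any such polynomial $\Psi_s$,

$$\frac d{ds}\Psi_s(u_s)=(\mathcal L\Psi)_s(u_s)-D\Psi_s(u_s)[r(s)].$$

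The last term is smooth, and its derivatives up to order $k$ vanish at $s=0$. By induction,

$$D^k\psi(u)[v,\dots,v]=\frac{d^k}{ds^k}\psi(u_s)\Big|_{s=0}=(\mathcal L^k\psi)_0(u).$$

Since $(\mathcal L^k\psi)_0\in\mathcal A$, this proves the first claim. For (3), the functions $s\mapsto\psi(u+s\nabla\varphi(u))$ and $s\mapsto\psi(u'+s\nabla\varphi(u'))$ are analytic on $\mathbb R$ and have the same Taylor series at zero. ∎

### 3.3 Exceptional states

We have assumed nothing directly about the law of $X_t$. The noise just before time $t$ is enough to keep $X_t$ out of sets of high codimension. The proof is a covering argument of the kind used in [13].

**Lemma 3.4.** *Let $P\subset\mathbb R^m$ be compact. Let $J:E\times P\to\mathbb R^N$ be twice continuously differentiable in $u\in E$, with $DJ$ jointly continuous. Suppose that, for $u$ in any bounded set, $DJ$ and $D^2J$ are uniformly bounded and $J(u,\cdot)$ is uniformly $\alpha$-Hölder. If*

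$$N(\beta-\tfrac12)>m\beta/\alpha, \tag{4}$$

*then for each $t>0$ there is almost surely no $p\in P$ such that $J(X_t,p)=0$ and $DJ(X_t,p)$ is onto.*

*In particular, for $\psi\in\mathcal P$ we have $\mathbb P(\psi(X_t)=0,\ D\psi(X_t)\ne0)=0$.*

*Proof.* Let $\Sigma(u,p)$ be the covariance matrix of $DJ(u,p)[W_1]$. By Assumption 1(a), it is positive definite when $DJ(u,p)$ is onto. It suffices to show, for each $C$, that the following event is null:

- for all $s\in[t/2,t]$, we have $\|X_s\|\le C$ and $\|R_t-R_s\|+\|X_t-X_s\|^2\le C(t-s)^\beta$;
- some $p\in P$ satisfies $J(X_t,p)=0$ and $\Sigma(X_t,p)\ge 2C^{-1}I$.

Take an $\varepsilon^{\beta/\alpha}$-net of $P$ with $O(\varepsilon^{-m\beta/\alpha})$ points. On this event, for all sufficiently small $\varepsilon$, a net point $p'$ nearest to $p$ satisfies

$$\Sigma(X_{t-\varepsilon},p')\ge C^{-1}I,\qquad \big|J(X_{t-\varepsilon},p')+DJ(X_{t-\varepsilon},p')[W_t-W_{t-\varepsilon}]\big|\le C'\varepsilon^\beta, \tag{5}$$

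with $C'$ deterministic. Given $\mathcal F_{t-\varepsilon}$, the vector in (5) is Gaussian with covariance $\varepsilon\Sigma(X_{t-\varepsilon},p')$. So (5) has probability $O(\varepsilon^{N(\beta-1/2)})$ for each $p'$. By (4), the probability that it holds for some net point tends to zero. Fatou's lemma concludes the proof. The last assertion is the case $m=0$, $N=1$. ∎

## 4 Consistency at fixed resolution and a lower error bound

We first recover the histogram of $X_t$, that is, the distribution of its values over $K$. We then recover where each value is taken.

### 4.1 Recovery of the histogram

Put

$$w_u=\nabla\Lambda(u)=Q(g'(u))>0,\qquad S_k(u)=\int_Kg^{(k)}(u)\,w_u^k\,dx.$$

Then $S_0=\Lambda$, and $S_k\in\mathcal A(\Lambda)$ by Lemma 3.3. We use the gradients of these functionals as coordinates on $K$. Define the continuous map

$$c_u:K\to\mathbb R^{\mathbb N},\qquad c_u(x)=\Big(\frac{\nabla S_k(u)(x)}{w_u(x)}\Big)_{k\ge1}.$$

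The set of $u$ for which $c_u$ is injective is Borel. Indeed, by compactness, the fields for which $c_u$ identifies two points at distance at least $1/j$ form a closed set.

**Proposition 4.1.** *For each $t>0$, the map $c_{X_t}$ is almost surely injective.*

*Proof.* For $p=(x,x',\theta)\in K\times K\times[0,\infty)$, put $\xi=q_x-\theta q_{x'}$. The map $p\mapsto\xi\in E$ is locally $\alpha$-Hölder. We apply Lemma 3.4 twice, each time exhausting the parameter set by countably many compact sets.

*Step 1: a linear relation.* Suppose that $c_u(x)=c_u(x')$ with $x\ne x'$, and take $\theta=w_u(x)/w_u(x')$. Then $\xi\ne0$ by Assumption 1(a). Since $\nabla S_k(u)(x)=DS_k(u)[q_x]$, we have

$$DS_k(u)[\xi]=0\quad\text{for all }k. \tag{6}$$

We differentiate these constraints in $u$. Write $g_j=g^{(j)}(u)$, $w=w_u$ and $\zeta=Q(g_2\xi)$. For $k\ge2$,

$$DS_k(u)[\xi]=\int\big(g_{k+1}w^k\xi+kg_kw^{k-1}\zeta\big)\,dx.$$

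By symmetry of $q$, the derivative in a direction $h$ is $\int\rho_kh\,dx$, where

$$\begin{aligned}\rho_k={}&g_{k+2}w^k\xi+kg_{k+1}w^{k-1}\zeta+kg_3\,\xi\,Q(g_kw^{k-1})\\&+g_2\,Q\big(kg_{k+1}w^{k-1}\xi+k(k-1)g_kw^{k-2}\zeta\big).\end{aligned} \tag{7}$$

Choose $N$ satisfying (4) with $m=2d+1$, and apply Lemma 3.4 to the constraints (6) with $2\le k\le N+1$. Outside a null set, noninjectivity at $u=X_t$ then implies

$$\sum_{k=2}^{N+1}\lambda_k\rho_k=0\quad\text{in }E \tag{8}$$

for some unit vector $\lambda$ and some $p$ with $\xi\ne0$. It remains to exclude (8).

*Step 2: the relation is nontrivial.* Each term of (7) has exactly one factor $g_j$ outside $Q$, $w$ and $\zeta$. Collecting these factors, write the left side of (8) as a finite sum $\sum_{j\ge2}b_jg_j$, with $b_j=b_j(u,p,\lambda)\in E$. The coefficients have two properties.

First, each $b_j$ is a polynomial in $\xi$ and in functions of the form $Q(\cdots)$. Its derivative in $u$ is therefore a compact operator on $E$. Second, they do not all vanish: if $k$ is the largest index with $\lambda_k\ne0$, then $b_{k+2}=\lambda_kw^k\xi\ne0$.

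The functions $g',g'',\dots$ are linearly independent. Indeed, $g'$ is integrable with positive integral, so its Fourier transform is continuous and nonzero near the origin. A linear relation would force a nonzero polynomial to vanish there.

Choose $y\in K$ at which some $b_j$ is nonzero. The analytic function $r\mapsto\sum_jb_j(y)g^{(j)}(r)$ is not identically zero, so one of its derivatives is nonzero at $r=u(y)$. Define

$$\rho^{(i)}(u,p,\lambda)=\sum_jb_j(u,p,\lambda)\,g^{(j+i)}(u)\in E.$$

We have shown that not all $\rho^{(i)}$ vanish, while (8) says that $\rho^{(0)}=0$. Hence there is an $i$ with $\rho^{(i)}=0$ and $\rho^{(i+1)}\ne0$.

*Step 3: the relation has infinite codimension.* The derivative of $\rho^{(i)}$ in $u$ is multiplication by $\rho^{(i+1)}$ plus a compact operator. Multiplication by a nonzero continuous function is not compact on $E$, as bump functions with disjoint supports show. So $D\rho^{(i)}$ has infinite rank.

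Fix a countable dense subset of $K$, and choose $N'$ satisfying (4) with $m=2d+1+N$. There are points $y_1,\dots,y_{N'}$ in this subset such that

$$J=\big(\rho^{(i)}(y_1),\dots,\rho^{(i)}(y_{N'})\big)$$

vanishes at $(u,p,\lambda)$ and has surjective derivative in $u$ there. The map $J$ is linear in each of $\xi$ and $\lambda$, and smooth in $u$ with derivatives bounded on bounded sets. Lemma 3.4 therefore applies with parameter $(p,\lambda)$. There are only countably many choices of $(i,y_1,\dots,y_{N'})$, so (8) almost surely does not occur at $u=X_t$. ∎

**Proposition 4.2.** *The functionals $I_k(u)=\int_Ku^k\,dx$, $k\ge1$, are visible.*

*Proof.* By Lemma 3.2 and Proposition 4.1, it suffices to show that $I_k(u)=I_k(u')$ when $u,u'$ agree on $\mathcal A(\Lambda)$ and $c_u,c_{u'}$ are injective.

Since $g$ is bounded and increasing, we can write

$$g(r)=g_-+(g_+-g_-)\,\mathbb P(U\le r),$$

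where $U$ has a continuous, strictly increasing distribution function. Let $\mathbf x$ be uniform on $K$ and independent of $U$, and put $Z_u=(U-u(\mathbf x))/w_u(\mathbf x)$. For a finite sum $\varphi=\sum_{k\ge0}\theta_kS_k$,

$$\Lambda\big(u+\nabla\varphi(u)\big)=g_-+(g_+-g_-)\,\mathbb P\Big(Z_u-\sum_{k\ge1}\theta_kc_{u,k}(\mathbf x)\le\theta_0\Big).$$

By (3), these probabilities are the same for $u$ and $u'$. Hence the finite-dimensional characteristic functions of $(Z_u,c_u(\mathbf x))$ and $(Z_{u'},c_{u'}(\mathbf x))$ coincide whenever the first argument is nonzero. By continuity they coincide everywhere, so the two random vectors have the same law. This is the Cramér–Wold argument [5].

The map $c_u$ is a homeomorphism from $K$ onto the support of the law of $c_u(\mathbf x)$, and likewise for $u'$. Thus $\Theta=c_{u'}^{-1}\circ c_u$ is well defined and preserves $dx$. Conditioning on the second component shows that, for almost every $x$,

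$$\frac{U-u(x)}{w_u(x)}\quad\text{and}\quad\frac{U-u'(\Theta x)}{w_{u'}(\Theta x)}$$

have the same law. Comparing the probabilities that they are negative gives $u(x)=u'(\Theta x)$. Hence $I_k(u)=I_k(u')$. ∎

### 4.2 Asymptotic consistency of the filter

We can now prove the main result.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold. Fix a partition of the box $K$ into $M\ge1$ pixels, and let $t\in(0,T]$.*

*(i) The orbit $\{X_t\circ\gamma:\gamma\in G\}$ is $\mathcal G_t$-measurable.*

*(ii) There are estimators $\widehat X^n$, based on the pixel counts on $[0,t]$, such that $d_G(\widehat X^n,X_t)\to0$ in probability as $n\to\infty$.*

*(iii) For every $\varepsilon>0$,*

$$\eta^n_t\{u:d_G(u,X_t)>\varepsilon\}\longrightarrow0\quad\text{in probability}.$$

*For a rectangular grid with at least two pixels per side, $d_G$ is the supremum distance.*

*Proof.* *Step 1: the values at the vertices.* Let $\mathcal V$ be the set of vertices of $K$, and let $e=Q1=\nabla I_1$. Since

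$$\Gamma\Big(I_1,\int u^{k+1}e^j\,dx\Big)=(k+1)\int u^ke^{j+1}\,dx,$$

Proposition 4.2 and Lemma 3.1 show that all functionals $\int u^ke^j\,dx$ are visible. By polynomial approximation, so is $\int u^kf(e)\,dx$ for every continuous $f$.

The function $e$ attains its minimum exactly on $\mathcal V$. To see this, vary one coordinate $s\in[s_-,s_+]$ of $x$. Then $e(x)$ is a positive mixture, over $r\ge0$, of the functions

$$s\mapsto\int_{s_-}^{s_+}\kappa\big(\sqrt{(s-y)^2+r^2}\big)\,dy.$$

Their derivatives are $\kappa(\sqrt{(s-s_-)^2+r^2})-\kappa(\sqrt{(s_+-s)^2+r^2})$. These are positive before the midpoint and negative after it, so every minimizer is a vertex. Moreover, $e$ is invariant under the coordinate reflections of $K$, which act transitively on $\mathcal V$.

It follows that the probability measures proportional to $(\min e+\delta-e)_+\,dx$ converge weakly to the uniform measure on $\mathcal V$ as $\delta\downarrow0$. Therefore

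$$C_f(u)=\sum_{z\in\mathcal V}f(u(z))$$

is visible for every polynomial $f$.

*Step 2: reduction to two fields.* Let $\mathcal S$ consist of the $\Lambda_i$, the $I_k$, and the $C_f$ with $f$ a monomial. Let $\mathcal U$ be the open set of fields $u$ such that

- the values $u(z)$, $z\in\mathcal V$, are distinct;
- for each $\gamma\in G_0\setminus G$, there is an $i$ with $\Lambda_i(u\circ\gamma)\ne\Lambda_i(u)$.

The functional $u(z)-u(z')$ has nonzero differential for $z\ne z'$. The functional $\Lambda_i(u\circ\gamma)-\Lambda_i(u)$ has differential $(1_{\gamma K_i}-1_{K_i})g'(u)\,dx$, which is nonzero if $\gamma$ moves $K_i$. By Lemma 3.4, $X_t\in\mathcal U$ almost surely. By Lemma 3.2, assertion (i) follows once we show that any $u,u'\in\mathcal U$ agreeing on $\mathcal A(\mathcal S)$ lie in the same $G$-orbit.

*Step 3: triangulation from the vertices.* Since $C_f(u)=C_f(u')$ for all polynomials $f$, there is a permutation $\pi$ of $\mathcal V$ with $u'(\pi z)=u(z)$. Next,

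$$\Gamma(C_f,C_{\tilde f})(u)=\sum_{z,z'\in\mathcal V}f'(u(z))\,\tilde f'(u(z'))\,q(z,z').$$

By interpolation, we may prescribe $f'$ and $\tilde f'$ at the distinct vertex values. This gives $q(\pi z,\pi z')=q(z,z')$ for all $z,z'$. As $\kappa$ is strictly decreasing, $\pi$ preserves distances. It thus extends to an isometry $\gamma\in G_0$.

Given real numbers $\theta_z$, choose $f$ with $f'(u(z))=\theta_z$, and put $v=\sum_z\theta_zq_z$. Then $\nabla C_f(u)=v$ and $\nabla C_f(u')=v\circ\gamma^{-1}$. We have $D^kI_{k+1}(u)[v,\dots,v]=(k+1)!\int uv^k\,dx$, so Lemma 3.3 yields

$$\int_K(u-u'\circ\gamma)\Big(\sum_z\theta_zq_z\Big)^k\,dx=0\qquad\text{for all }k\ge0\text{ and all }\theta.$$

Thus $u-u'\circ\gamma$ is orthogonal to every polynomial in the functions $q_z$. These functions separate points, since a point is determined by its distances to the vertices. The Stone–Weierstrass theorem gives $u=u'\circ\gamma$. Finally, $\Lambda_i(u'\circ\gamma)=\Lambda_i(u)=\Lambda_i(u')$ for all $i$, so $\gamma\in G$. This proves (i).

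*Step 4: from intensities to counts.* Let $\delta>0$. By (i) and separability, there are $u_1,\dots,u_r\in E$ and a $\mathcal G_t$-measurable index $\mathbf j$ with $\mathbb P(d_G(u_{\mathbf j},X_t)>\delta)<\delta$.

The variables $A_i(s)=\int_0^s\Lambda_i(X_{s'})\,ds'$, $s\le t$, generate $\mathcal G_t$ up to null sets. Hence some bounded continuous function $f$ of finitely many of them satisfies $\mathbb P(|f(A)-\mathbf j|>\frac14)<\delta$. Also,

$$\mathbb E\,|n^{-1}Y^n_i(s)-A_i(s)|^2\le n^{-1}T\sup g.$$

For large $n$, rounding $f(Y^n/n)$ therefore gives $\mathbf j$ with probability at least $1-2\delta$. A diagonal choice of $\delta\to0$ proves (ii).

Since $\widehat X^n$ is a function of the counts, the triangle inequality gives

$$\mathbb E\,\eta^n_t\{u:d_G(u,X_t)>\varepsilon\}\le2\,\mathbb P\big(d_G(\widehat X^n,X_t)>\varepsilon/2\big).$$

This proves (iii). ∎

**Remark 4.4.** The group $G$ cannot be removed in general: if the law of $X$ is $G$-invariant, then so is $\eta^n_t$.

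The theorem also covers partial observations in the sense of [15], since $K$ may be a single pixel of a larger domain. The counts in that pixel then determine the field inside it, up to $G_0$. Finally, Step 4 remains valid if the counts are read out only in frames of length $h_n$, for any sequence $h_n\to0$. ⋄

The curvature of $g$ is what makes the brackets informative, and analyticity cannot be weakened to smoothness.

**Proposition 4.5.** *In Example 2.1, take Matérn noise, $F=0$ and $X_0=0$. Let $g$ be smooth, positive and bounded, with $g'>0$, and affine on $[-1,1]$. Then Theorem 4.3(ii) fails for every finite partition and every $t>0$.*

*Proof.* Suppose that (ii) holds. Then $I_2(X_t)$ is a limit in probability of functions of the counts on $[0,t]$. These counts are conditionally independent of $X_t$ given $\mathcal G_t$. So $I_2(X_t)$ is almost surely equal to a Borel function of the paths $(\Lambda_i(X_s))_{s\le t,\,i\le M}$.

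Choose a nonzero smooth $\chi$, supported in the interior of $K$, with $\int_{K_i}\chi\,dx=0$ for all $i$. The reproducing kernel space of a Matérn kernel is a Sobolev space, so it contains $\chi$ and $\Delta\chi$. By the Cameron–Martin theorem, $(X_s+\theta s\chi)_{s\le t}$ has a law equivalent to that of $(X_s)_{s\le t}$. The same Borel identity thus holds almost surely for all these processes with $\theta\in\mathbb Q$.

The event $\sup_{s\le t}\|X_s\|<\frac12$ has positive probability, since $X$ is a centred continuous Gaussian process. On this event, the pixel intensities do not depend on $\theta$ for small $\theta$. But $I_2(X_t+\theta t\chi)$ is a nonconstant polynomial in $\theta$, a contradiction. ∎

### 4.3 A lower bound on the error

We now assume that $R$ is continuously differentiable, that is, that the total drift is continuous. In Example 2.1 this holds if $K$ lies in the interior of $\mathcal D$, the kernel is Gaussian or Matérn of smoothness greater than two, and $F$ is locally Hölder in space and positive time.

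**Theorem 4.6.** *Let Assumptions 1 and 2 hold, and suppose that $R:(0,T]\to E$ is almost surely continuously differentiable. Fix a finite partition, $t\in(0,T]$ and $a>0$. Then all, possibly randomized, estimators $\widehat X^n$ based on the pixel counts on $[0,t]$ satisfy*

$$\mathbb P\Big(\min_{\gamma\in G}\|\widehat X^n\circ\gamma-X_t\|_{L^1(K)}\le n^{-a}\Big)\longrightarrow0.$$

In particular, this applies to a sample from $\eta^n_t$, so the filter contracts at no polynomial rate.

*Proof.* By a union bound over $G$, it suffices to treat $\gamma=\mathrm{id}$. Put $\varepsilon=n^{-a}$, and fix an integer $L\ge2/a$. On $[t-\varepsilon,t]$ we shall reproduce the counts from a finite-dimensional diffusion in which one noise source does not affect them.

*Step 1: local coordinates.* Let $\Phi_0=\{\Lambda_1,\dots,\Lambda_M\}$ and

$$\Phi_{l+1}=\Phi_l\cup\{\Gamma(\varphi,\psi):\varphi,\psi\in\Phi_l\}.$$

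Let $N_l$ be the maximum over $u\in E$ of the rank of $\{D\varphi(u):\varphi\in\Phi_l\}$. Call $u$ *regular* if it attains these maxima for all $l\le L$.

The state $X_t$ is almost surely regular. Indeed, the rank at level $l$ can drop only on the zero set of a Gram determinant $\psi=\det(\Gamma(\varphi_i,\varphi_j))\in\mathcal P$ that is not identically zero. If $\psi(u)=0$, choose $v$ in a fixed countable dense subset of $E$ with $\psi(u+v)\ne0$. By analyticity along lines, $\partial_v^j\psi(u)=0\ne\partial_v^{j+1}\psi(u)$ for some $j\ge0$. Lemma 3.4, applied to the countably many functionals $\partial_v^j\psi$, excludes this at $u=X_t$.

Fix a regular $u_0$. Choose $\varphi_1,\dots,\varphi_{N_L}$ with independent differentials at $u_0$, such that the first $N_l$ belong to $\Phi_l$ for each $l$. Put $N=N_L+1$. Add $\varphi_N(u)=\int u\chi\,dx$, with $\chi\in E$ and $\|\chi\|\le1$, so that all $N$ differentials are independent. Write $\varphi=(\varphi_1,\dots,\varphi_N)$.

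By maximality of $N_l$ and the implicit function theorem, each member of $\Phi_l$ is near $u_0$ a smooth function of $\varphi_1,\dots,\varphi_{N_l}$. Let $\sigma(u)$ be the lower triangular Cholesky factor of $(\Gamma(\varphi_i,\varphi_j)(u))_{i,j\le N}$. On a small open ball $\mathcal B$ around $u_0$, it is Lipschitz with bounded inverse, and

- $\Lambda_i=\Lambda_i^\sharp\circ\varphi$, where $\Lambda_i^\sharp$ depends only on the first $N_0$ coordinates;
- for $l<L$, the first $N_l$ rows of $\sigma$ are functions of the first $N_{l+1}$ coordinates of $\varphi$.

Extend these functions to $\mathbb R^N$ by composing with the coordinatewise projection onto a small cube around $\varphi(u_0)$, shrinking $\mathcal B$ if needed. The extensions are bounded and Lipschitz and have the same dependence on the coordinates. The $\Lambda_i^\sharp$ and the diagonal entries stay bounded away from zero.

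Countably many such balls cover the regular set. Put $t_0=t-\varepsilon$, and let $\tau$ be the first time $s\ge t_0$ at which $X_s\notin\mathcal B$ or $\|R'_s\|\ge C_0$. By continuity of $X$ and $R'$, it suffices to prove, for each $\mathcal B$ and $C_0$, that

$$\mathbb P\big(\tau>t,\ |\varphi_N(\widehat X^n)-\varphi_N(X_t)|\le\varepsilon\big)\to0. \tag{9}$$

We condition on $\mathcal F_{t_0}$ and work on $\{\tau>t_0\}$. All constants below are uniform in this conditioning.

*Step 2: a tracking process.* Let $\hat\sigma(y)$ be the matrix whose first $N_{L-1}$ rows are the extensions above and whose other rows are those of $\sigma(X_{t_0})$. It is lower triangular, bounded and Lipschitz, with bounded inverse. By Lévy's theorem,

$$dB_s=\sigma(X_{s\wedge\tau})^{-1}D\varphi(X_{s\wedge\tau})[dW_s]$$

defines an $N$-dimensional Brownian motion.

Let $y_s=\varphi(X_s)$ for $s\le\tau$, and continue it by $dy=\hat\sigma(y)\,dB$. Itô's formula, applied under the integrals defining $\varphi$, gives

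$$dy_s=m_s\,ds+(\hat\sigma(y_s)+D_s)\,dB_s,$$

with $m$ bounded and $D_s=(\sigma(X_s)-\hat\sigma(y_s))1_{s<\tau}$. The first $N_{L-1}$ rows of $D_s$ vanish, and $\mathbb E|D_s|^2\le C\varepsilon$ on $[t_0,t]$. Define $z$ by

$$dz_s=\big(m_s+\varepsilon^{-1}(y_s-z_s)\big)\,ds+\hat\sigma(z_s)\,dB_s,\qquad z_{t_0}=y_{t_0}.$$

Then

$$y_s-z_s=\int_{t_0}^se^{-(s-r)/\varepsilon}\big(\hat\sigma(y_r)-\hat\sigma(z_r)+D_r\big)\,dB_r.$$

Let $\delta_L=\sup_{t_0\le s\le t}\mathbb E|y_s-z_s|^2$. For $l<L$, let $\delta_l$ be the same quantity for the first $N_l$ coordinates. The Itô isometry gives $\delta_L\le C\varepsilon(\delta_L+\varepsilon)$ and $\delta_l\le C\varepsilon\delta_{l+1}$. Hence, for small $\varepsilon$,

$$\delta_L\le C\varepsilon^2,\qquad\delta_0\le C\varepsilon^{L+2}. \tag{10}$$

*Step 3: removal of the drift.* Put $h_s=\hat\sigma(z_s)^{-1}(m_s+\varepsilon^{-1}(y_s-z_s))$. By (10), $\mathbb E\int_{t_0}^t|h_s|^2\,ds\le C\varepsilon$. Apply Girsanov's theorem, with $h$ switched off when its energy reaches one, and then Pinsker's inequality. The law of $z$ is within $C\varepsilon^{1/2}$ in total variation of the law of the solution of

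$$dz^\circ=\hat\sigma(z^\circ)\,dB,\qquad z^\circ_{t_0}=y_{t_0}.$$

The first $N-1$ coordinates of $z^\circ$ solve a closed system driven by $B^1,\dots,B^{N-1}$. The last row of $\hat\sigma$ is constant. Given $B^1,\dots,B^{N-1}$, the last coordinate of $z^\circ_t$ is therefore Gaussian with variance at least $c\varepsilon$. Consequently, if $H$ is any function of the paths $z^1,\dots,z^{N-1}$ and of independent randomness, then

$$\mathbb P\big(|z^N_t-H|\le2\varepsilon^{3/4}\big)\le C\varepsilon^{1/4}. \tag{11}$$

*Step 4: coupling of the counts.* Take independent unit-rate Poisson random measures on $[0,T]\times\mathbb R_+$, independent of $\mathcal F_T$. Realize $Y^n_i$ by the points of the $i$-th measure below the graph of $n\Lambda_i(X_s)$. Define modified counts by using $n\Lambda_i^\sharp(z_s)$ instead on $(t_0,t]$. By (10), the probability that $\tau>t$ and the two records differ is at most

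$$Cn\varepsilon\,\delta_0^{1/2}\le Cn\,\varepsilon^{2+L/2}\to0.$$

Let $H$ be the value of $\varphi_N(\widehat X^n)$ computed from the modified counts. It satisfies (11), since $N_0\le N-1$. By (10), we also have $\mathbb P(|y^N_t-z^N_t|>\varepsilon^{3/4})\le C\varepsilon^{1/2}$. As $y^N_t=\varphi_N(X_t)$ on $\{\tau>t\}$, these three estimates prove (9). ∎

## 5 Outlook

Under the assumptions of Theorem 4.6, fixed pixels give consistency up to symmetry, but never a polynomial rate. We have no quantitative upper bound, and the true rate is open.

Boundedness and monotonicity of $g$ are used in Propositions 4.1 and 4.2. Our results therefore cover neither the exponential intensity of log-Gaussian Cox processes nor the quadratic intensity in the simulations of [15], and they do not explain the accuracy observed there at finite flux. The shape of $K$ matters only for the triangulation in Theorem 4.3, which starts from the vertices. It is natural to ask whether a single pixel of general shape determines the field up to the isometries of that shape.

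## References

[1] J. Auerhan, D. Lépingle. Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$, II. *Séminaire de Probabilités XV*, Springer, 1981.

[2] P. Brémaud. *Point Processes and Queues*. Springer, 1981.

[3] J. Cortés, A. van der Schaft, P. E. Crouch. Characterization of gradient control systems. *SIAM J. Control Optim.* 44, 2005.

[4] D. Crisan, M. Kouritzin, J. Xiong. Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.* 14, 2009.

[5] H. Cramér, H. Wold. Some theorems on distribution functions. *J. London Math. Soc.* 11, 1936.

[6] T. Dertinger, R. Colyer, G. Iyer, S. Weiss, J. Enderlein. Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI). *Proc. Natl. Acad. Sci. USA* 106, 2009.

[7] W. H. Fleming, É. Pardoux. Piecewise monotone filtering with small observation noise. *SIAM J. Control Optim.* 27, 1989.

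[8] M. Joannides, F. LeGland. Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation. *Proc. 36th IEEE Conference on Decision and Control*, 1997.

[9] H. Kwakernaak, R. Sivan. The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control* 17, 1972.

[10] A. D. Lewis. Affine connections and distributions with applications to nonholonomic mechanics. *Rep. Math. Phys.* 42, 1998.

[11] G. M. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.

[12] J. C. Robinson. A topological delay embedding theorem for infinite-dimensional dynamical systems. *Nonlinearity* 18, 2005.

[13] T. Sauer, J. A. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.

[14] D. L. Snyder. Filtering and detection for doubly stochastic Poisson processes. *IEEE Trans. Inform. Theory* 18, 1972.

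[15] J. Szalankiewicz, C. Martinez-Torres, W. Stannat. Nonlinear filtering and spatial asymptotic consistency for SPDEs observed via spatio-temporal point processes. arXiv:2408.15920, 2024.

[16] F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Mathematics* 898, Springer, 1981.

[17] R. van Handel. When do nonlinear filters achieve maximal accuracy? *SIAM J. Control Optim.* 48, 2009. arXiv:0901.1084.

[18] M. Yor. Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$. *Séminaire de Probabilités XIII*, Springer, 1979.

## Appendix: Regularity of reaction-diffusion signals

We verify Assumption 1(b) in Example 2.1. Let $P_t$ be the Neumann heat semigroup on $\mathcal D$, and let $Z_t=\int_0^tP_{t-s}\,dW_s$. Then

$$R_t=P_tX_0+\int_0^tP_{t-s}F_s\,ds+(Z_t-W_t).$$

In the supremum norm, the first term is smooth for $t>0$, and the second is Hölder of every order below one. It remains to treat $Z-W$.

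Choose $0<b'<b<1$ with $\mathbb E\|W_1\|^2_{C^b(\mathcal D)}<\infty$, and put $\delta=(b-b')/2$. Even reflection and the Gaussian heat kernel give $\|\Delta P_r\|_{C^b\to C^{b'}}\le Cr^{\delta-1}$ for $0<r\le T$. Integrating,

$$\|P_{r+h}-P_r\|_{C^b\to C^{b'}}\le Ch(r+h)^{\delta-1}.$$

The increment of $Z-W$ over $[t,t+h]$ is the centred Gaussian field

$$\int_0^t(P_{t+h-s}-P_{t-s})\,dW_s+\int_t^{t+h}(P_{t+h-s}-I)\,dW_s.$$

By the last bound, its value at $x$ has variance at most $Ch^{1+2\delta}$. The difference of its values at $x$ and $y$ has variance at most $Ch^{1+2\delta}|x-y|^{2b'}$. Kolmogorov's criterion in space shows that its supremum has $L^p$-norm at most $C_ph^{1/2+\delta}$ for every $p<\infty$. Kolmogorov's criterion in time then gives Assumption 1(b) for every $\beta\in(\frac12,\frac12+\delta)$.

Finally, $R$ solves $(\partial_t-\Delta)R=F+\Delta W$ in the interior of $\mathcal D$. Under the additional conditions stated before Theorem 4.6, the right side is locally Hölder in space and positive time. Interior Schauder estimates [11] then show that $\partial_tR$ is continuous on $(0,T]\times K$.
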